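# Unconditional finite-size anomaly of the magnetization distribution in an Ising spin glass with correlated disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimori constructed an Ising spin glass with correlated disorder whose magnetization distribution on the Nishimori line has weight between its two peaks, provided that the Edwards-Anderson model breaks replica symmetry. We prove a finite-size form of this anomaly without that assumption, in zero field and with free or periodic boundaries. For the $\pm J$ model on any lattice of bounded coordination number, at any positive temperature, the averaged weight of every fixed window around zero magnetization is at least an inverse power of the number of sites. On the hypercubic lattice of side $L$ in $d\ge2$ dimensions, the free-energy cost of this window in a typical sample is $O(L^{(d-1)/2}\sqrt{\ln L})$, far below the surface order $L^{d-1}$ of an ordinary ferromagnet. For Gaussian couplings, the mean-square magnetization of a sample lies near any prescribed value between zero and its average with at least power-law probability. The Gaussian hypercubic model also has macroscopic excitations whose energy is negligible compared with the square root of their interface area, which answers a question of Chatterjee for these boundary conditions. The proofs rest on a topological obstruction produced by gauge symmetry. They do not decide whether the anomalous weight survives the thermodynamic limit.

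## I. Introduction

Gauge symmetry is one of the few sources of exact information on the Edwards-Anderson (EA) model [1] in finite dimensions. On the Nishimori line (NL) [2], it identifies the distribution of the magnetization with that of the replica overlap. Since a ferromagnet is expected to show only two peaks, this has been taken as evidence against replica symmetry breaking (RSB) on the NL [3].

Nishimori [4] questioned this expectation by means of a model with correlated disorder. He proved that its magnetization distribution equals the overlap distribution of the symmetric EA model. If the latter has RSB, the former has weight between the peaks. The model has since been related to random fields and reentrance [5,6], and interpreted as the EA model written in the gauge of an equilibrium configuration [7,8].

For the infinite-range model the hypothesis of RSB is now a theorem [9,10], and it holds for local overlaps in the limit of infinite dimension [11,12]. On the hypercubic lattice of fixed dimension it remains disputed. The droplet theory [13] predicts instead that excitations of size $L$ cost a free energy $L^\theta$ with $\theta\le(d-1)/2$, and that the weight between the peaks decays as $L^{-\theta}$.

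To our knowledge, even the bounds common to both theories have not been proved. The exponent $(d-1)/2$ is rigorous for the free-energy difference between two gauge-related boundary conditions (see Ref. [14]), but that compares two Hamiltonians and gives no excitation of either. For a single Hamiltonian with Gaussian couplings, Chatterjee [15] found macroscopic excitations of the ground state whose energy per interface bond is $O(L^{-1/2}\sqrt{\ln L})$. He left open whether the energy can be small compared with the square root of the number of interface bonds.

In this paper we remove the hypothesis of RSB and prove the part of the anomaly on which the two theories agree. The averaged weight near zero magnetization decays at most as a power of the size, and its free-energy cost in a typical sample obeys the bound $\theta\le(d-1)/2$ up to a logarithm. Both statements fail for independent disorder on the low-temperature part of the NL. For Gaussian couplings we also obtain a whole interval of sample magnetizations at the power-law level, and answer Chatterjee's question. Fixed boundary conditions are excluded throughout.

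The main step shows that the order of any sample can be removed by reversing the bonds between a bounded number of blocks and weakening the bonds at a bounded number of sites. Its simplest case resembles the argument by which a sign change of an eigenvector forces a level crossing [16]. The general case is an obstruction of the kind studied in the topological period-index problem [17], and we treat it by a method of Quillen [18].

Section II states and proves the results, and Sec. III discusses their scope. The appendices contain the topological lemma and the estimate for independent disorder.

## II. Model and its analysis

### A. Definition of the problem

Consider a graph with sites $1,\dots,N$ and coordination number at most $z$, and let

$$H_J(S)=-\sum_{\langle ij\rangle}J_{ij}S_iS_j\qquad(S_i=\pm1).\tag{1}$$

No spin is fixed. We write $Z_J(\beta)$, $\mu_J$ and $\langle\cdots\rangle_J$ for the partition function, Boltzmann distribution and thermal average at inverse temperature $\beta\in[0,\infty)$.

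Let $\mathbb P_0$ be the law of independent symmetric couplings, either $\pm1$ or standard Gaussian. The correlated disorder of Ref. [4] is

$$d\mathbb P_{\beta_p}(J)=2^N\,\frac{e^{\beta_p\sum J_{ij}}}{Z_J(\beta_p)}\,d\mathbb P_0(J),\qquad\beta_p\ge0.\tag{2}$$

Its average is denoted by $[\cdots]_{\beta_p}$, and the NL is $\beta=\beta_p$. With $m=N^{-1}\sum_iS_i$, the magnetization distribution is $P_1(x|\beta,\beta_p)=[\langle\delta(x-m)\rangle_J]_{\beta_p}$. The main identity of Ref. [4] equates it with the distribution of the overlap between two replicas at $\beta$ and $\beta_p$ under $\mathbb P_0$.

Let $F_n$ be the set of bonds joining $\{1,\dots,n\}$ to the remaining sites, and put $W=\max_n|F_n|$. For the hypercubic lattice with $N=L^d$, free or periodic boundaries and lexicographic labels,

$$W\le2(1+L+\dots+L^{d-1})\le4L^{d-1}.\tag{3}$$

We fix $0<\varepsilon\le1/2$, set

$$r=\lceil8/\varepsilon^2\rceil,\qquad k=16r^7,\qquad M=2^{k(k+1)/2}(N+1)^k,\tag{4}$$

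and assume $N\ge3k/\varepsilon$. Note that $k$ depends on $\varepsilon$ alone.

### B. Gauge-invariant quantities

The density in Eq. (2) averages to one over the gauge transformations $J_{ij}\to J_{ij}\sigma_i\sigma_j$. A gauge-invariant function of $J$ therefore has the same distribution under $\mathbb P_{\beta_p}$ as under $\mathbb P_0$ [4].

The magnetization is not gauge invariant, so we maximize over reference configurations $\xi\in\{\pm1\}^N$. With $q(S,\xi)=N^{-1}\sum_iS_i\xi_i$, define

$$\Lambda(J)=\max_\xi\langle q(S,\xi)^2\rangle_J,\qquad\Psi(J)=\max_\xi\big\{-\ln\mu_J(|q(S,\xi)|\le\varepsilon)\big\}.\tag{5}$$

Both functions are gauge invariant. The choice $\xi_i\equiv1$ gives

$$\langle m^2\rangle_J\le\Lambda(J),\qquad\mu_J(|m|\le\varepsilon)\ge e^{-\Psi(J)}.\tag{6}$$

We will also use the elementary inequality

$$\left|\ln\frac{\mu_{J'}(S)}{\mu_J(S)}\right|\le2\beta\sum_{\langle ij\rangle}|J'_{ij}-J_{ij}|.\tag{7}$$

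### C. Distribution functions

#### 1. The main inequalities

*For the $\pm J$ model on any graph as above, and for all $\beta,\beta_p\in[0,\infty)$,*

$$\int_{-\varepsilon}^{\varepsilon}P_1(x|\beta,\beta_p)\,dx\ \ge\ \frac{e^{-2\beta kz}}{2M}.\tag{8}$$

*Moreover, for each $u>0$, with $\mathbb P_{\beta_p}$-probability at least $1-e^{-u}$,*

$$-\ln\mu_J(|m|\le\varepsilon)\ \le\ \ln2+2\beta kz+\beta\sqrt{32\,kW(\ln M+u)}.\tag{9}$$

The right-hand side of Eq. (8) is of order $N^{-k}$. On the hypercubic lattice with $d\ge2$, Eqs. (3) and (9) give

$$\mu_J(|m|\le\varepsilon)\ge\exp\Big(-C_d\,\varepsilon^{-21}(1+\beta)\,L^{(d-1)/2}\sqrt{\ln L}\Big)\tag{10}$$

with probability at least $1-1/N$, where $C_d$ depends only on $d$.

These inequalities are of interest wherever the model is ferromagnetic. They should be compared with the EA model with independent biased bonds, on its own NL. For $d\ge2$, free boundaries and sufficiently low temperature, Appendix B shows that

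$$\big[\mu_J(|m|\le1/2)\big]_{\rm EA}\le e^{-cL^{d-1}}\tag{11}$$

with $c=c(d)>0$. The correlated model never has such a deep valley between two peaks.

#### 2. Removal of order by block flips

Choose $0\le n_1\le\dots\le n_k\le N$ and cut the sequence $1,\dots,N$ at these positions into $k+1$ blocks, some possibly empty. Assign a sign to each unordered pair of distinct blocks. Let $\gamma_{ij}$ be this sign if $i$ and $j$ lie in different blocks, and $1$ otherwise.

We call $J_{ij}\to\gamma_{ij}J_{ij}$ a *block flip*, and write the result as $\gamma J$. There are at most $M$ choices of positions and signs. Each block flip preserves $\mathbb P_0$ and changes only bonds in $F_{n_1}\cup\dots\cup F_{n_k}$. In general it is not a gauge transformation.

All our results follow from a deterministic statement.

*For any real couplings $J$, any $\beta$ and any labeling of the sites, there are a block flip $\gamma$ and numbers $c_i\in[0,1]$, all but at most $k$ of them equal to one, such that*

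$$\Lambda(J')\le\varepsilon^2/2\qquad\text{for}\quad J'_{ij}=c_ic_j\gamma_{ij}J_{ij}.\tag{12}$$

To prove it, recall that a principal bundle with group $PO(n)=O(n)/\{\pm1\}$ has an obstruction class in $H^2(\,\cdot\,;\mathbb F_2)$. If the transition functions are lifted to $h_{ab}\in O(n)$, this class is represented by the Čech cocycle $h_{ab}h_{be}h_{ea}=\pm1$. Appendix A proves the following fact.

**(T)** *There are a finite simplicial complex $K$ of dimension at most $k=16r^7$ and a class $\alpha\in H^2(K;\mathbb F_2)$ with this property: $K$ has no open cover $U_1,\dots,U_r$ such that each $\alpha|_{U_n}$ is the obstruction class of a principal $PO(n)$-bundle on $U_n$.*

Represent $\alpha$ by a simplicial cocycle $\alpha(u,v,w)=\pm1$, symmetric in its arguments and equal to $1$ when two of them coincide. For any four vertices of a simplex, with repetitions allowed,

$$\alpha(u,v,w)\,\alpha(u',v,w)\,\alpha(u,u',v)\,\alpha(u,u',w)=1.\tag{13}$$

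*A family of samples.* Order the vertices of $K$. For $t\in K$ with barycentric coordinates $t_v$, define

$$T_v=N\sum_{w\le v}t_w,\qquad v_i=\min\{v:T_v\ge i-\tfrac12\},\qquad c_i=\min\Big\{1,\ 2\min_v|T_v-i+\tfrac12|\Big\}.\tag{14}$$

The vertex $v_i$ satisfies $t_{v_i}>0$ and is nondecreasing in $i$. It therefore divides the sites into at most $k+1$ consecutive blocks. Each $c_i$ is continuous in $t$, and $v_i$ is locally constant wherever $c_i>0$. We have $c_i<1$ only if some $T_v$ lies in $(i-1,i)$. Since the $T_v$ take at most $k$ distinct values in $(0,N)$, this happens for at most $k$ sites.

On the open star $O_u=\{t:t_u>0\}$ of a vertex $u$, put

$$J^u_{ij}(t)=c_ic_j\,\alpha(u,v_i,v_j)\,J_{ij},\qquad C^u_{ij}(t)=\frac{c_ic_j}{N}\,\langle S_iS_j\rangle_{J^u(t)}.\tag{15}$$

The couplings $J^u(t)$ have the form required in Eq. (12). They are continuous on $O_u$, because the sign can jump only where $c_ic_j=0$. Thus $C^u(t)$ is a continuous, positive semidefinite $N\times N$ matrix of trace at most one.

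On $O_u\cap O_{u'}$, let $g^{uu'}$ be the diagonal matrix with entries $\alpha(u,u',v_i)$. Equation (13) shows that $J^u$ and $J^{u'}$ differ by the gauge transformation $g^{uu'}$, and that

$$C^u=g^{uu'}C^{u'}g^{uu'},\qquad g^{uu'}g^{u'u''}g^{u''u}=\alpha(u,u',u'')\,\mathbb 1.\tag{16}$$

Three gauge transformations can thus compose to the global spin reversal, which the couplings do not detect but the eigenvectors do. By the first relation, the eigenvalues $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$ of $C^u(t)$ do not depend on $u$ and are continuous on $K$.

*Forced degeneracy.* Consider the open sets $U_n=\{t:\lambda_n(t)>\lambda_{n+1}(t)\}$ for $1\le n\le r$. Cover $U_n$ by small open sets $V_a\subset U_n\cap O_{u_a}$. On each of them choose a continuous $N\times n$ matrix $E_a(t)$ whose columns form an orthonormal basis of the spectral subspace of $C^{u_a}(t)$ belonging to $\lambda_1,\dots,\lambda_n$. By Eq. (16),

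$$g^{u_au_b}E_b=E_ah_{ab},\qquad h_{ab}=E_a^{\mathsf T}g^{u_au_b}E_b\in O(n).\tag{17}$$

The matrix $h_{ab}$ is continuous. Indeed, the $i$th entry of $g^{u_au_b}$ can jump only where $c_i=0$. At such a point the $i$th rows of $C^{u_a}$ and $C^{u_b}$ vanish. Since $\lambda_n>0$, the $i$th rows of $E_a$ and $E_b$ vanish as well, so the contribution of site $i$ to $h_{ab}$ tends to zero there.

Equations (16) and (17) give $h_{ab}h_{be}h_{ea}=\alpha(u_a,u_b,u_e)\mathbb 1$. Hence the $h_{ab}$ define a principal $PO(n)$-bundle on $U_n$. A simplicial cocycle is also a Čech cocycle for the cover by open stars, so the obstruction class of this bundle is $\alpha|_{U_n}$.

By (T), some $t\in K$ lies in none of the $U_n$. There $\lambda_1=\dots=\lambda_{r+1}$, and the bound on the trace gives $\lambda_1\le1/r$. Take $J'=J^u(t)$ with $t_u>0$. For every $\xi$,

$$\langle q(S,\xi)^2\rangle_{J'}^{1/2}\le\Big(\frac{\xi^{\mathsf T}C^u\xi}{N}\Big)^{1/2}+\frac kN\le\frac{\varepsilon}{\sqrt8}+\frac\varepsilon3\le\frac{\varepsilon}{\sqrt2}.\tag{18}$$

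This proves Eq. (12).

#### 3. Derivation of the main inequalities

Equation (12) and Markov's inequality give $\Psi(J')\le\ln2$. We now restore the weakened bonds. With $\|J\|=\max_i\sum_j|J_{ij}|$, Eq. (7) yields

$$\min_\gamma\Psi(\gamma J)\le\ln2+2\beta k\|J\|\qquad\text{for every }J.\tag{19}$$

In the $\pm J$ model $\|J\|\le z$, so $\sum_\gamma e^{-\Psi(\gamma J)}\ge\frac12e^{-2\beta kz}$. All terms of this sum have the same average under $\mathbb P_0$. Therefore

$$[\mu_J(|m|\le\varepsilon)]_{\beta_p}\ge[e^{-\Psi}]_{\beta_p}=[e^{-\Psi}]_0\ge\frac{e^{-2\beta kz}}{2M},\tag{20}$$

which is Eq. (8).

For Eq. (9), work under $\mathbb P_0$ and fix $\gamma$. Let $F$ be the set of bonds that it reverses, so that $|F|\le kW$, and condition on all couplings outside $F$. The difference $X_\gamma=\Psi(J)-\Psi(\gamma J)$ has conditional mean zero, because $\gamma$ preserves the conditional law. By Eq. (7), reversing one bond changes $X_\gamma$ by at most $8\beta$.

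A function of $n$ independent variables that changes by at most $a$ with each of them exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/na^2)$ [19]. Hence

$$\mathbb P_0\Big(X_\gamma>\beta\sqrt{32kW(\ln M+u)}\Big)\le\frac{e^{-u}}M.\tag{21}$$

A union bound over $\gamma$, together with Eq. (19), shows that $\Psi(J)$ is bounded by the right-hand side of Eq. (9) with probability at least $1-e^{-u}$. This event is gauge invariant and has the same probability under $\mathbb P_{\beta_p}$. Equation (6) completes the proof.

The exponent $k$ is large, but a wide window allows a much smaller one. Let $K$ be the surface of a tetrahedron, with $\alpha=-1$ on exactly one face. If $U_1$ were all of $K$, the signs $h_{ab}$ would make $\alpha$ a coboundary, which it is not. Thus $\lambda_1=\lambda_2\le1/2$ somewhere. The same argument with two cuts then gives $\int_{-3/4}^{3/4}P_1\,dx\ge c\,e^{-4\beta z}N^{-2}$ for large $N$, with an absolute constant $c>0$.

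#### 4. A finite interval for the sample magnetization

For Gaussian couplings, samples with every intermediate value of the magnetization occur with at least power-law probability.

*Let $\eta=2\varepsilon^2$. For Gaussian couplings, $N\ge N_0(\varepsilon,\beta,z)$, any $\beta_p\in[0,\infty)$ and every $y$ with $0\le y\le[\langle m^2\rangle_J]_{\beta_p}$,*

$$\mathbb P_{\beta_p}\big(|\langle m^2\rangle_J-y|\le\eta\big)\ge N^{-2k-3}.\tag{22}$$

On the NL, the upper end of this interval is the mean-square overlap of the EA model. The interval thus has positive limiting length whenever there is spin glass order, with or without RSB.

We first treat the lower end. For large $N$, the event $\max|J_{ij}|\le\ln N$ has $\mathbb P_0$-probability at least $1/2$. On this event, round each $c_i$ in Eq. (12) to the nearest point of $\{1/n,2/n,\dots,1\}$, where $n=\lceil(\ln N)^2\rceil$. The total change of the couplings is at most $2kz/\ln N$. By Eq. (7), the rounded couplings satisfy $\Lambda\le\varepsilon^2$ for large $N$.

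There are at most $M(Nn)^k$ choices of $\gamma$ and the rounded $c_i$. For each fixed choice, the variables $c_ic_j\gamma_{ij}J_{ij}$ are independent centered Gaussians. At most $kz$ of their standard deviations differ from one, and these lie in $[n^{-2},1]$. Their joint density relative to $\mathbb P_0$ is therefore at most $n^{2kz}$, and a union bound gives

$$\tfrac12\le M(Nn)^k\,n^{2kz}\,\mathbb P_0(\Lambda\le\varepsilon^2).$$

By gauge invariance and Eq. (6), for large $N$,

$$\mathbb P_{\beta_p}\big(\langle m^2\rangle_J\le\eta/2\big)\ge N^{-2k-1}.\tag{23}$$

This proves Eq. (22) for $y\le\eta$.

For $y>\eta$, put $A=\{J:\langle m^2\rangle_J\le y-\eta/2\}$. Its probability $\pi$ is at least $N^{-2k-1}$ by Eq. (23). It is at most $1-\eta/2$, because $\langle m^2\rangle_J\le1$ has average at least $y$.

Since $\ln Z_J(\beta_p)$ is convex in $J$, the law (2) has a Lebesgue density $e^{-V}$ with $\nabla^2V\ge\mathbb 1$. This log-concavity has been used before; see Ref. [12] and the works cited there. For such a law, the Euclidean $\rho$-neighborhood $A_\rho$ of $A$ has probability at least $\Phi(\Phi^{-1}(\pi)+\rho)$, where $\Phi$ is the standard normal distribution function [20]. It follows that

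$$\mathbb P_{\beta_p}(A_\rho\setminus A)\ge c\,\rho\min(\pi,1-\pi)\qquad(0<\rho\le1),\tag{24}$$

with an absolute constant $c>0$.

Each partial derivative of $\langle m^2\rangle_J$ is at most $\beta$ in absolute value, so its Lipschitz constant is at most $\beta\sqrt{zN}$. For $\rho=1/N$ and large $N$, we therefore have $|\langle m^2\rangle_J-y|\le\eta$ on $A_\rho\setminus A$. Equation (22) follows from Eq. (24).

### D. Excitations at zero temperature

Let $\partial(S,\xi)$ be the interface between two configurations, that is, the set of bonds with $S_iS_j\ne\xi_i\xi_j$. In this subsection the constants $c,C>0$ depend only on $d$ and $\varepsilon$.

*Consider Gaussian couplings on the hypercubic lattice with $d\ge2$ and free or periodic boundaries, and let $\xi$ be a ground state. For large $L$, with probability at least $1-2/N$, there is a configuration $S$ such that*

$$|q(S,\xi)|\le\varepsilon,\qquad\frac{H_J(S)-H_J(\xi)}{\sqrt{|\partial(S,\xi)|}}\le CL^{-1/6}\ln L.\tag{25}$$

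The event is gauge invariant, so the statement holds for every $\beta_p$. It includes the limit $\beta_p\to\infty$, in which the all-up state is a ground state [4] and $q$ becomes the magnetization. For $\beta_p=0$ and $\varepsilon=1/2$, it answers the question in Sec. 1.4 of Ref. [15] for these boundary conditions.

We work under $\mathbb P_0$ and bound the function

$$\Theta(J)=\max_{\xi}\ \min_{S:\,|q(S,\xi)|\le\varepsilon}\frac{H_J(S)-H_J(\xi)}{\sqrt{|\partial(S,\xi)|}},\tag{26}$$

where $\xi$ now runs over all configurations. By the edge-isoperimetric inequality [21], every interface occurring here has at least $cL^{d-1}$ bonds. The function $\Theta$ is continuous and piecewise linear. For almost every $J$, its gradient has entries $\pm2/\sqrt{|B|}$ on one such interface $B=B(J)$ and vanishes elsewhere.

Apply Eq. (19) with $\beta=N+1$. For the minimizing $\gamma$ and each $\xi$, some $S$ with $|q(S,\xi)|\le\varepsilon$ has $\mu_{\gamma J}(S)\ge2^{-N-1}e^{-2\beta k\|J\|}$. Its energy exceeds the minimum of $H_{\gamma J}$ by at most $2k\|J\|+1$. Hence, for any labeling of the sites,

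$$\min_\gamma\Theta(\gamma J)\le C(\|J\|+1)L^{-(d-1)/2}.\tag{27}$$

We choose the labeling at random, independently of $J$, so that each cut meets only a small part of any given interface. Write a site as $(y,x_d)$ with $y\in\{0,\dots,L-1\}^{d-1}$. Divide this base into boxes by cutting at multiples of $\ell=\lceil L^{2/3}\rceil$. Give each box an independent uniform shift $\phi\in\{0,\dots,b-1\}$, where $b=\lceil L^{1/3}\rceil$. Label the sites first by the height $h=(x_d+\phi)\bmod L$ and then lexicographically by $y$.

The first $n$ sites are those with $h<a$, together with those with $h=a$ and $y$ in an initial segment of the base. Neither $a$ nor this segment is random. The bonds of $F_n$ are of three kinds.

(i) Horizontal bonds over a single box. Both ends have height $a$, so there are at most $4L^{d-2}$ of them by Eq. (3).

(ii) Horizontal bonds between different boxes. There are at most $CL^{d-1}/\ell$ such bonds in the base, and at most $2b$ bonds of $F_n$ lie over each.

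(iii) Vertical bonds. Their lower end has height $-1$, $a-1$ or $a$ modulo $L$.

Fix a set $B$ of at least $cL^{d-1}$ bonds. Let $Y_j$ count the vertical bonds of $B$ over box $j$ whose lower end has one of the three heights in (iii). The $Y_j$ are independent, lie in $[0,3\ell^{d-1}]$, and have total mean at most $3|B|/b$. The inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality then give

$$\Pr\Big(\sum_jY_j>6|B|/b+3\ell^{d-1}s\Big)\le e^{-s}\qquad(s\ge0).$$

Adding the three contributions, we find for the $L^p$ norm over the labeling, with $p\ge2$,

$$\left\|\frac{|B\cap F_n|}{|B|}\right\|_p\le C\left(\frac1L+\frac b\ell+\frac1b+p\,\frac{\ell^{d-1}}{L^{d-1}}\right)\le CpL^{-1/3}.\tag{28}$$

Now fix the positions and signs that specify a block flip, and put $F=F_{n_1}\cup\dots\cup F_{n_k}$. Conditionally on the labeling and on the couplings outside $F$, the variables $\Theta(J)$ and $\Theta(\gamma J)$ have the same law.

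A Lipschitz function $f$ of independent standard Gaussians satisfies $\|f-\mathbb Ef\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p$ [22]. We apply this to the couplings in $F$ and then average over the remaining randomness. Because $B(J)$ is independent of the labeling, Eq. (28) yields

$$\|\Theta(J)-\Theta(\gamma J)\|_p\le C\sqrt p\,\left\|\frac{|B(J)\cap F|}{|B(J)|}\right\|_p^{1/2}\le CpL^{-1/6}.\tag{29}$$

Take $p=\lceil\ln(MN)\rceil\le C\ln L$. By Markov's inequality and a union bound, all $M$ differences are at most $CL^{-1/6}\ln L$ with probability at least $1-1/N$. For large $L$ we also have $\|J\|\le2d\ln N$ with probability at least $1-1/N$. Together with Eq. (27), these bounds prove Eq. (25).

## III. Summary and discussion

We have shown that the correlated model of Ref. [4] cannot have the magnetization distribution of an ordinary ferromagnet, whether or not the EA model breaks replica symmetry. In the $\pm J$ model, the averaged weight near $m=0$ is at least an inverse power of the size, and on the hypercubic lattice the typical cost of reaching $m\approx0$ is at most of order $L^{(d-1)/2}\sqrt{\ln L}$. Through Nishimori's identity, Eq. (8) is also a lower bound on the overlap distribution of the symmetric EA model near zero, at any two positive temperatures. For Gaussian couplings we have obtained the interval of sample magnetizations in Eq. (22) and the excitations in Eq. (25).

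These are finite-size results. We have not proved that an ordered phase exists, that the weight between the peaks stays positive as $N\to\infty$, or that $P_1$ has power-law weight near every intermediate value. If the droplet theory is correct, Eq. (8) cannot be improved to a positive constant, and only its exponent can be reduced. We have made no attempt to optimize that exponent. Temperature chaos, and hence the confinement of the ferromagnetic phase to the NL, is not addressed here.

The contrast between Eqs. (8) and (11) has a simple origin. Equation (12) holds for every sample, including the pure ferromagnet. With independent biased bonds, the block flips that remove the order lead to extremely improbable patterns of frustration. In the correlated $\pm J$ model all patterns of frustration are equally likely, so the flipped pattern is as probable as the original one.

## Appendix A: The topological obstruction

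We prove (T). All cohomology has coefficients in $\mathbb F_2$. Let $s$ be the integer with $r<2^s\le2r$.

### 1. A determinant of cohomology operations

The Milnor operations $Q_a$, $a\ge0$, are natural derivations of the cohomology ring. They raise degree by $2^{a+1}-1$ and satisfy $Q_ax=x^{2^{a+1}}$ for $x$ of degree one [23]. For a class $\omega$ of degree two, define

$$\mathcal D(\omega)=\det\,(Q_aQ_b\,\omega)_{0\le a,b<2s}.\tag{A1}$$

This class is natural in $\omega$ and has degree $4(4^s-1)<16r^2$.

Suppose that $\omega=\sum_{i\le j}\omega_{ij}x_ix_j$ with the $x_i$ of degree one. Let $\Omega$ be the symmetric matrix with zero diagonal and entries $\omega_{ij}$ for $i<j$. Since derivations annihilate squares,

$$\mathcal D(\omega)=\det(X^{\mathsf T}\Omega X),\qquad X_{ia}=x_i^{2^{a+1}}.\tag{A2}$$

In particular, $\mathcal D(\omega)=0$ if $\Omega$ has rank less than $2s$.

### 2. Bundles of small rank

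Let $G=PO(n)$ with $n\le r$, and let $\omega\in H^2(BG)$ be the universal obstruction class. We claim that

$$\mathcal D(\omega)^{n^4}=0.\tag{A3}$$

First let $A\subset G$ be an elementary abelian 2-subgroup. The restriction of $\omega$ to $BA$ is a quadratic form, whose alternating form $\Omega$ records which elements of $A$ have anticommuting lifts to $O(n)$ [24].

If $\Omega$ had rank at least $2s$, there would be matrices $a_1,b_1,\dots,a_s,b_s\in O(n)$ such that $a_i$ anticommutes with $b_i$ and all other pairs commute. Acting on a joint eigenvector of the $a_i$ in $\mathbb C^n$, the matrix $b_i$ reverses only the $i$th eigenvalue. There would then be at least $2^s>n$ distinct nonzero joint eigenspaces, which is impossible. By Eq. (A2), $\mathcal D(\omega)$ vanishes on every such $BA$.

We pass from $A$ to $G$ by Quillen's argument [18]. Conjugation of $n\times n$ matrices embeds $G$ in $O(n^2)$. Let $\mathcal F$ be the manifold of complete flags in $\mathbb R^{n^2}$, whose dimension is less than $n^4$. By the splitting principle, the map from $H^*(BG)$ to the equivariant cohomology $H_G^*(\mathcal F)$ is injective.

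The stabilizer of a flag is elementary abelian. By the equivariant triangulation theorem [25], $\mathcal F$ is therefore a finite $G$-CW complex with cells $G/A\times D^j$, where $A$ is elementary abelian and $j\le\dim\mathcal F$. Since $H_G^*(G/A)=H^*(BA)$, the class $\mathcal D(\omega)$ vanishes on the disjoint union of the open $j$-cells, for each $j$.

If two classes vanish on two open sets respectively, their product vanishes on the union. The $j$-skeleton is covered by its open $j$-cells and an invariant neighborhood that deformation retracts onto the $(j-1)$-skeleton. By induction, $\mathcal D(\omega)^{j+1}$ vanishes on the $j$-skeleton. This proves Eq. (A3).

### 3. Choice of the complex

The cohomology ring of $(\mathbb{RP}^k)^{2s}$ is $\mathbb F_2[x_1,\dots,x_{2s}]/(x_1^{k+1},\dots,x_{2s}^{k+1})$. Let $K$ be the $k$-skeleton of a triangulation of this manifold, and let

$$\alpha=x_1x_2+x_3x_4+\dots+x_{2s-1}x_{2s}.\tag{A4}$$

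Equation (A2) gives $\mathcal D(\alpha)=(\det X)^2$. This is a nonzero polynomial, since the monomials in the expansion of $\det X$ are distinct. Its $r^5$th power has degree less than $k$, so it is nonzero in the cohomology of the manifold. Restriction to $K$ is injective in these degrees. Hence $\mathcal D(\alpha)^{r^5}\ne0$ on $K$.

Suppose that a cover $U_1,\dots,U_r$ as in (T) existed. By Eq. (A3) and naturality, $\mathcal D(\alpha)^{n^4}$ would vanish on $U_n$. The product of these $r$ classes would then vanish on $K$. Since $\sum_{n\le r}n^4\le r^5$, this is a contradiction, and (T) is proved.

## Appendix B: Independent disorder

We derive Eq. (11) by a standard Peierls argument. On the NL of the EA model, the bonds are independent, with probabilities $e^{\beta J}/2\cosh\beta$ for $J=\pm1$, or Gaussian with mean $\beta$ and unit variance. The number $\kappa=[e^{-\beta J_{ij}}]_{\rm EA}$ equals $1/\cosh\beta$ or $e^{-\beta^2/2}$, respectively. Constants below depend only on $d$.

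Let $\partial S$ be the set of bonds with $S_i\ne S_j$. If $B$ is a cut, reversing the spins on one side of it gives

$$\mu_J(\partial S\supset B)\le\min\big(1,e^{-2\beta\sum_BJ_{ij}}\big)\le e^{-\beta\sum_BJ_{ij}}.$$

Hence $[\mu_J(\partial S\supset B)]_{\rm EA}\le\kappa^{|B|}$.

For each $S$, fix a decomposition of $\partial S$ into disjoint minimal cuts $B_i$. Let $v(B)$ be the number of sites on the smaller side of $B$. If $|m|\le1/2$, then $\sum_iv(B_i)\ge N/4$. The isoperimetric inequality $|B|\ge c\,v(B)^{(d-1)/d}$ [21] implies $v(B)\le C|B|^2$ and $\lambda v(B)\le|B|$, where $\lambda=c/L$.

Plaquettes generate all cycles of the box, so the bonds of a minimal cut are connected through shared plaquettes. There are consequently at most $NC^n$ minimal cuts of size $n$. Expand $\prod_i\{1+(e^{\lambda v(B_i)}-1)\}$ and use the fact that a disjoint union of cuts is a cut. For sufficiently small $\kappa$ this gives

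$$\Big[\big\langle e^{\lambda\sum_iv(B_i)}\big\rangle_J\Big]_{\rm EA}\le\exp\Big(\lambda\sum_{B\ {\rm minimal}}v(B)\,(e\kappa)^{|B|}\Big)\le e^{\lambda N/8}.\tag{B1}$$

Markov's inequality now bounds $[\mu_J(|m|\le1/2)]_{\rm EA}$ by $e^{-\lambda N/8}$, which is Eq. (11).
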